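# To Approximate the Nucleolus, Ask Almost Every Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan and Procaccia (2021) proved that a deterministic algorithm needs $\Omega(2^{n/3})$ sampled coalitions to find a probably approximate nucleolus of an $n$-player game. We determine the complexity of this problem, including the leading constant. Under the uniform distribution, for all fixed tolerances $\epsilon,\delta<1/2$ and every fixed success probability in $(0,1)$, the number of samples required is $2^n(\ln n\pm O(1))$. If the algorithm may choose coalitions adaptively, the number of queries required is $(1-o(1))2^n$. Both lower bounds hold for randomized algorithms. We also prove a dichotomy for arbitrary distributions, and lower bounds with the optimal exponent for monotone, submodular and simple games.

## 1 Introduction

Cooperative games are a common model for assigning credit to features and training data. In these applications, evaluating a coalition means training or running a model. The cost of a solution concept is therefore largely the number of coalitions that must be evaluated.

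Yan and Procaccia (2021) compared two concepts by this measure. They showed that a relaxation of the least core can be computed from few random coalitions. Their main theoretical result concerns the corresponding relaxation of the nucleolus, in which all but a $\delta$-fraction of the coalitions must be paid within $\epsilon$ of their nucleolus payoff. For $n\ge9$, $\epsilon<1/50$, $\delta<1/200$ and failure probability $\Delta<4/5$, they exhibit a distribution under which deterministic algorithms need $\Omega(2^{n/3})$ samples.

This bound is the cube root of the number of coalitions. It also does not cover an analyst who chooses which coalitions to evaluate, or the uniform distribution, which their experiments use. So it leaves room for very large savings over exhaustive evaluation. We show that in the worst case there are almost none.

### 1.1 Our Results

Our main result (Theorem 1) is that a randomized adaptive algorithm that skips an $\eta$-fraction of the coalitions succeeds with probability $O(n^{-\eta/48})$ on some game. An algorithm restricted to samples needs more samples than there are coalitions, by a factor of $\ln n\pm O(1)$ (Theorem 2). Both bounds are matched by algorithms that return the *exact* nucleolus. Theorem 4 treats structured games. The table summarizes these results, all for the uniform distribution and constant tolerances.

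| Games | Access | Number of evaluations |
|---|---|---|
| All | samples | $2^n(\ln n\pm O(1))$ |
| All | adaptive queries | $(1-o(1))2^n$ |
| Monotone | adaptive queries | $2^n/n^{o(1)}$ |
| Monotone submodular | adaptive queries | $\Omega(2^n/\sqrt n)$ |
| Simple | adaptive queries | $\Theta(2^n/\sqrt n)$ |

We also consider games whose nucleolus is nonnegative. For these, under *every* distribution, a guarantee either requires $\Omega(2^n)$ queries or can essentially be met with none (Theorem 3).

### 1.2 Related Work

The closest work is Theorem 3 of Yan and Procaccia (2021), which to our knowledge is the strongest published lower bound for this problem. They remark that it extends to randomized algorithms and that its constants can be improved. Like them, we hide a few valuable coalitions. Our main argument differs in that the algorithm finds nearly all of the hidden coalitions and may use them to guide its search.

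Learning the core from samples was studied by Balcan, Procaccia, and Zick (2015) and Balkanski, Syed, and Vassilvitskii (2017). More recently, Harris, Prasad, and Trockman (2026) observe that changing about a $2^{-n/2}$ fraction of the values can change the least core deficit by $1/2$. Kera, Yamauchi, and Nagarajan (2026) approximate the nucleolus by smoothing over all coalitions, and find experimentally that sampling degrades attributions. For convex games, polynomially many queries suffice (see Maggiorano, Sosso, and Stauffer 2025).

On the technical side, our upper bounds rest on the fact, due to Reijnierse and Potters (1998), that $2(n-1)$ coalitions determine the nucleolus. We prove the version we need from a form of Kohlberg's (1971) criterion. We also use Maurey's sampling argument (Pisier 1981) and theorems of Hansel (1966) and Alon and Vu (1997). Perturbing a set function on the middle layers is a familiar device in lower bounds (e.g., Nisan and Segal 2006).

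## 2 Preliminaries

A *game* on $N=\{1,\dots,n\}$, where $n\ge4$, is a function $v:2^N\to[0,1]$ with $v(\emptyset)=0$. It is *monotone* if $v(S)\le v(T)$ whenever $S\subseteq T$, and *simple* if it is monotone and $\{0,1\}$-valued. It is *submodular* if $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T$.

Write $x(S)=\sum_{i\in S}x_i$. Let $\mathbf 1_S$ be the indicator vector of $S$, and let $\mathbf 1_j=\mathbf 1_{\{j\}}$. An *allocation* is a vector $x\in\mathbb R^n$ with $x(N)=v(N)$. The *deficit* of $S$ is $v(S)-x(S)$, and the *core* consists of the allocations with no positive deficit.

The *nucleolus* $\nu$ (Schmeidler 1969) is the unique allocation whose list of deficits, sorted in decreasing order, is lexicographically smallest. It belongs to the core whenever the core is nonempty. Following Yan and Procaccia, we do not require $x_i\ge v(\{i\})$; this version is also called the prenucleolus. Except in Theorem 4(b), the two versions agree on our hard games.

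Fix a distribution $\mathcal D$ over coalitions and $\epsilon,\delta\ge0$. We say that $x$ is *close* to $y$ if
$$\Pr_{S\sim\mathcal D}\big[\,|x(S)-y(S)|\le\epsilon\,\big]\ge1-\delta .$$
The *$(\epsilon,\delta)$-probably approximate nucleolus* is the set of allocations close to $\nu$. This is the definition of Yan and Procaccia, with the deficit $v(S)-\nu(S)$ written out. An algorithm *succeeds* if it outputs such an allocation. It *achieves* $(\epsilon,\delta,\Delta)$ on a class of games if it succeeds with probability at least $1-\Delta$ on each of them.

Algorithms are randomized and computationally unbounded, and they know $\mathcal D$ and $v(N)$. A *sample* is a pair $(S,v(S))$ with $S$ drawn independently from $\mathcal D$. A *query* returns $v(S)$ for an adaptively chosen $S$. A query can simulate a sample, so query lower bounds also apply to samples. By cutting runs short, we may assume that an algorithm respects its budget and returns an allocation on every game.

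## 3 Theoretical Results

For $\delta<1/2$, let $L=\lfloor(1-2\delta)^{-2}\rfloor$.

### 3.1 Queries and Samples

The following is our main theorem. It is proved in Appendix A.

**Theorem 1.** *Let $\mathcal D$ be uniform, $\epsilon,\delta<1/2$ and $0<\Delta<1$.*

*(a) For $0<\eta\le1$, every algorithm that makes at most $(1-\eta)2^n$ queries succeeds with probability at most $18Ln^{-\eta/48}$ on some $\{0,1\}$-valued game with a nonempty core.*

*(b) Every algorithm that achieves $(\epsilon,\delta,\Delta)$ on these games needs at least $(1-\Delta-L/n)2^{n-2}$ queries.*

*(c) The exact nucleolus of any game can be found with probability at least $1-\Delta$ using $\lceil(1-\frac{\Delta}{2n})2^n\rceil$ nonadaptive queries.*

*In particular, for fixed $\epsilon,\delta,\Delta$, the query complexity lies between $2^n(1-O(1/\log n))$ and $2^n(1-\Omega(1/n))$.*

Part (a) gives the leading constant but is informative only for very large $n$. Part (b) covers small games. With the parameters of Yan and Procaccia, it gives $2^n/45$ queries for every $n\ge9$.

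Samples are more expensive than queries, as we show in Appendix B.

**Theorem 2.** *Let $\mathcal D$ be uniform, $\epsilon,\delta<1/2$ and $0<\Delta<1$. The least number $m$ of samples with which $(\epsilon,\delta,\Delta)$ can be achieved on all games satisfies*
$$(2^n-1)\ln\frac{(1-\Delta)n}{18L}\ \le\ m\ \le\ \Big\lceil 2^n\ln\frac{2n}{\Delta}\Big\rceil .$$
*The upper bound holds even for the exact nucleolus.*

### 3.2 Arbitrary Distributions

Some choices of $\mathcal D$, $\epsilon$ and $\delta$ make the problem trivial. The next theorem, proved in Appendix C, says that every robustly nontrivial choice requires a constant fraction of all coalitions.

Let $\mathcal G^+$ be the class of games with $v(N)=1$ and $\nu\ge0$. It contains every game with $v(N)=1$ and a nonempty core, as well as all the hard games in this paper.

**Theorem 3.** *Let $\mathcal D$ be any distribution, $0<\gamma<1$ and $s=\lceil\ln(2/\gamma)/(2\gamma^2)\rceil$. If $(\epsilon,\delta,\Delta)$ can be achieved on $\mathcal G^+$ with at most $\gamma2^n/(2s+2)$ queries, then $(\epsilon+\gamma,\delta+\gamma,\Delta+\gamma)$ can be achieved on $\mathcal G^+$ with no queries.*

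### 3.3 Structured Games

The games behind Theorems 1 and 2 are not monotone. In data valuation, one might hope to exploit monotonicity or diminishing returns. Appendix D shows that neither lowers the exponent.

**Theorem 4.** *Let $\mathcal D$ be uniform. Fix an integer $r\ge2$ and constants $\epsilon<\frac1{8(r-1)}$, $\delta<\frac18$ and $\Delta<1-\frac1r$. Achieving $(\epsilon,\delta,\Delta)$ requires*

*(a) $2^n/n^{O(1/\log\log n)}$ queries on monotone games with a nonempty core, and*

*(b) $\Omega(2^n/\sqrt n)$ queries on monotone submodular games.*

*Moreover, (c) for any fixed $\epsilon,\delta<1/4$ and $\Delta<1/2$, the query complexity on simple games is $\Theta(2^n/\sqrt n)$.*

With $r=7$, parts (a) and (b) cover the constants of Yan and Procaccia. Their hard games are simple, so part (c) gives the exact order of the bounded-error query complexity for that class.

## 4 Interlude: How Far Can the Tolerances Be Relaxed?

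On $\mathcal G^+$, neither threshold in the range $\epsilon,\delta<1/2$ of Theorems 1 and 2 can be raised.

**Proposition 1.** *Let $\mathcal D$ be uniform. Fix either $\epsilon>1/2$ and $\delta>0$, or $\epsilon>1/4$ and $\delta>1/2$. For large $n$, a single allocation is close to the nucleolus of every game in $\mathcal G^+$.*

*Proof.* We have $\nu(S)\in[0,1]$ for all $S$, and $|S|/n=1/2+o(1)$ for all but an $o(1)$ fraction of coalitions. In the first case, the equal split therefore works.

In the second case, take $x=\frac12\mathbf 1_1+\frac1{2n}\mathbf 1_N$ and pair each $S\not\ni1$ with $S\cup\{1\}$. In almost every pair, the two payoffs are $1/4+o(1)$ and $3/4+o(1)$. If $\nu(S)\le1/2$, the error at $S$ is at most $1/4+o(1)$. Otherwise $\nu(S\cup\{1\})\in[1/2,1]$, and the same bound holds at $S\cup\{1\}$. □

## 5 Conclusion

For general games under the uniform distribution, a coarse approximation of the nucleolus costs as much as the exact nucleolus, to leading order. This is true for both samples and queries. Some finer questions remain open. The fraction of coalitions that can be skipped lies between orders $1/n$ and $1/\log n$. For monotone and submodular games, our bounds fall short of the trivial upper bound $2^n$ by factors of $n^{o(1)}$ and $O(\sqrt n)$, respectively.

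## References

Alon, N.; and Vu, V. H. 1997. Anti-Hadamard Matrices, Coin Weighing, Threshold Gates and Indecomposable Hypergraphs. *Journal of Combinatorial Theory, Series A* 79: 133–160.

Balcan, M.-F.; Procaccia, A. D.; and Zick, Y. 2015. Learning Cooperative Games. In *IJCAI*, 475–482.

Balkanski, E.; Syed, U.; and Vassilvitskii, S. 2017. Statistical Cost Sharing. In *NeurIPS*, 6221–6230.

Hansel, G. 1966. Sur le nombre des fonctions booléennes monotones de $n$ variables. *Comptes Rendus de l'Académie des Sciences* 262: 1088–1090.

Harris, K.; Prasad, S.; and Trockman, A. 2026. In-Context Credit Assignment via the Core. arXiv:2605.06920.

Kera, H.; Yamauchi, T.; and Nagarajan, S. G. 2026. Rethinking Least-Core Computation in Contextual-Distractor Games. arXiv:2610.06087.

Kohlberg, E. 1971. On the Nucleolus of a Characteristic Function Game. *SIAM Journal on Applied Mathematics* 20: 62–66.

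Maggiorano, G.; Sosso, A.; and Stauffer, G. 2025. Faster Algorithms for the Least-Core Value and the Nucleolus in Convex Games. arXiv:2509.02380.

Nisan, N.; and Segal, I. 2006. The Communication Requirements of Efficient Allocations and Supporting Prices. *Journal of Economic Theory* 129: 192–224.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Reijnierse, H.; and Potters, J. 1998. The $\mathcal B$-Nucleolus of TU-Games. *Games and Economic Behavior* 24: 77–96.

Schmeidler, D. 1969. The Nucleolus of a Characteristic Function Game. *SIAM Journal on Applied Mathematics* 17: 1163–1170.

Yan, T.; and Procaccia, A. D. 2021. If You Like Shapley Then You'll Love the Core. In *AAAI*.

## A Proof of Theorem 1

For part (a), we hide about $\log_2n$ random coalitions whose only common member receives the whole payoff. Each hidden coalition that the algorithm misses should roughly double the number of candidates for this player.

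The difficulty is adaptivity. The algorithm can arrange for most unqueried coalitions to contain a particular candidate, so that the missed coalitions hardly count against that candidate. We show that if this candidate is correct, then the algorithm is likely to miss unusually many hidden coalitions. That event is unlikely whatever the algorithm does.

We begin with three elementary lemmas, which are also used later.

**Lemma 1.** *Let $v$ be $\{0,1\}$-valued with $v(N)=1$. If the coalitions of value $1$ have intersection $\{j\}$, then the core is $\{\mathbf 1_j\}$, and so $\nu=\mathbf 1_j$.*

*Proof.* Clearly $\mathbf 1_j$ is in the core. Any core allocation is nonnegative, has total $1$, and pays at least $1$ to each coalition of value $1$. It therefore vanishes outside each such coalition. □

**Lemma 2.** *If $\mathcal D$ is uniform and $\epsilon,\delta<1/2$, then any $x$ is close to at most $L$ of the vectors $\mathbf 1_j$.*

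*Proof.* Let $f(S)=1$ if $x(S)\ge1/2$, and $f(S)=-1$ otherwise. Let $\chi_j(S)=1$ if $j\in S$, and $\chi_j(S)=-1$ otherwise. If $x$ is close to $\mathbf 1_j$, then $f=\chi_j$ with probability at least $1-\delta$, so $\mathbb E[f\chi_j]\ge1-2\delta$. The $\chi_j$ are orthonormal, so $\sum_j\mathbb E[f\chi_j]^2\le1$. □

**Lemma 3.** *Let $v_0$ be a game. Let $w$ be a random game with $w(N)=v_0(N)$ whose nucleolus is always $y$, and suppose that $\Pr[w(S)\ne v_0(S)]\le\pi$ for every $S$. If a $q$-query algorithm achieves $(\epsilon,\delta,\Delta)$ on the support of $w$, then its output on $v_0$ is close to $y$ with probability at least $1-\Delta-q\pi$.*

*If these hypotheses hold for $r$ targets $y$ with the same $v_0$, and no allocation is close to more than $K$ of the targets, then $q\ge(1-\Delta-K/r)/\pi$.*

*Proof.* Fix the algorithm's random bits. The runs on $v_0$ and $w$ coincide unless the games differ on one of the at most $q$ queries made on $v_0$. This has probability at most $q\pi$, which proves the first claim. Summing over the targets gives $r(1-\Delta-q\pi)\le K$. □

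Next we describe the search for hidden coalitions $T_1,\dots,T_m$. Consider a deterministic procedure that makes $q$ distinct queries, where the query $S$ is answered by $\{\ell:T_\ell=S\}$. Let $\mathcal U$ be the family of coalitions it does not query. Call the index $\ell$ *missed* if $T_\ell\in\mathcal U$.

Extend the run by querying $\mathcal U$ in lexicographic order. For a fixed family $\Omega\subseteq2^N$, the *rank* of a member of $\Omega$ is its position among the queries to $\Omega$ in the extended run. Thus the members of $\Omega\cap\mathcal U$ occupy the last $|\Omega\cap\mathcal U|$ ranks.

**Lemma 4.** *Let $T_1,\dots,T_m$ be independent and uniform on $\Omega$.*

*(i) Given the transcript of the $q$ queries, the missed $T_\ell$ are independent and uniform on $\Omega\cap\mathcal U$.*

*(ii) The ranks of $T_1,\dots,T_m$ are independent and uniform on $\{1,\dots,|\Omega|\}$.*

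*Proof.* The tuples that produce a given transcript form a product set. Each coordinate that was found is fixed, and each missed coordinate ranges over $\Omega\cap\mathcal U$. This proves (i).

For (ii), the ranks suffice to replay the extended run. A query outside $\Omega$ has answer $\emptyset$, and the $i$th query inside $\Omega$ is answered by the indices of rank $i$. Hence the map from tuples in $\Omega^m$ to their rank vectors is injective. Both sets have size $|\Omega|^m$, so it is a bijection. □

The last two lemmas serve the upper bound. A *direction* is a vector $u\ne0$ with $u(N)=0$. It *moves* $S$ if $u(S)\neq0$. The following is a form of Kohlberg's criterion.

**Lemma 5.** *An allocation $x$ is the nucleolus if and only if the following holds for every direction $u$: among the coalitions moved by $u$, some coalition $S$ of largest deficit under $x$ has $u(S)<0$.*

*Proof.* Deleting common entries from two sorted lists preserves their lexicographic order. So in comparing $x$ with $x+tu$, only moved coalitions matter. If the condition holds for $u$, their largest deficit is strictly greater under $x+u$ than under $x$. Every other allocation has the form $x+u$, so the condition is sufficient. If it fails for some $u$, their largest deficit is strictly smaller under $x+tu$ for small $t>0$. □

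The next lemma is a variant of the theorem of Reijnierse and Potters (1998).

**Lemma 6.** *Every game $v$ has a family $\mathcal B$ of at most $2(n-1)$ coalitions such that every game $w\le v$ that agrees with $v$ on $\mathcal B\cup\{N\}$ has the same nucleolus as $v$.*

*Proof.* Let $\nu$ be the nucleolus of $v$, and let $V_0=\operatorname{span}(\mathbf 1_N)$. Suppose that $V_{k-1}\ne\mathbb R^n$ has been defined. Let $d_k$ be the largest deficit under $\nu$ of a coalition with $\mathbf 1_S\notin V_{k-1}$, and let $\mathcal T_k$ be the family of such coalitions attaining it.

Project the indicator vectors of $\mathcal T_k$ onto $V_{k-1}^\perp$. The convex hull of the projections contains $0$. Otherwise some $u\in V_{k-1}^\perp$ would be positive on all of $\mathcal T_k$, contradicting Lemma 5.

Choose an inclusion-minimal $\mathcal B_k\subseteq\mathcal T_k$ whose projections have $0$ in their convex hull. There are then strictly positive weights $\lambda_S$ with
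$$\sum_{S\in\mathcal B_k}\lambda_S\mathbf 1_S\in V_{k-1}.\tag{1}$$
Let $V_k$ be spanned by $V_{k-1}$ and the indicators of $\mathcal B_k$, and put $r_k=\dim V_k-\dim V_{k-1}\ge1$. By Carathéodory's theorem, $|\mathcal B_k|\le r_k+1\le2r_k$. The process ends at $\mathbb R^n$, so $\mathcal B=\bigcup_k\mathcal B_k$ has at most $2(n-1)$ members.

We now check the condition of Lemma 5 for $\nu$ in the game $w$. Given a direction $u$, take the first $k$ for which $u$ is not orthogonal to $V_k$. Then $u$ moves a member of $\mathcal B_k$, so by (1) it is negative on some $S\in\mathcal B_k$. This coalition has deficit $d_k$ in $w$. Every moved coalition has its indicator outside $V_{k-1}$, so its deficit in $w\le v$ is at most $d_k$. □

*Proof of Theorem 1.* **(a)** Let $m=\lceil\log_2n\rceil$, and draw $T_1,\dots,T_m$ independently and uniformly from $2^N$. Give value $1$ to $N$ and to each nonempty $T_\ell$, and value $0$ to all other coalitions. Let $I=\bigcap_\ell T_\ell$, and let $\mathcal E$ be the event $|I|=1$. Since $n\le2^m<2n$,
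$$\Pr[\mathcal E]=n2^{-m}(1-2^{-m})^{n-1}\ge\tfrac12\left(1-\tfrac1n\right)^{n-1}>\tfrac16.\tag{2}$$

Fix the algorithm's random bits. By padding, and by increasing $\eta$ to make the count an integer, we may assume that it makes exactly $(1-\eta)2^n$ distinct queries. The answer $\{\ell:T_\ell=S\}$ determines $v(S)$, so Lemma 4 applies.

Let $M$ be the number of missed indices, and let $\theta_j$ be the fraction of the coalitions in $\mathcal U$ that contain $j$. Lemma 4(ii) with $\Omega=2^N$ gives $M\sim\operatorname{Bin}(m,\eta)$.

By Lemma 1, if $\mathcal E$ holds and the algorithm succeeds, then one of the following events occurs:

- $\mathcal F_1$: $M\ge\frac54\eta m$.
- $\mathcal F_2$: $M<\frac54\eta m$, and some $j\in I$ has $\theta_j>\frac34$.
- $\mathcal F_3$: the output is close to $\mathbf 1_j$ for some $j\in I$ with $\theta_j\le\frac34$.

We bound their probabilities without conditioning on $\mathcal E$. We use the Chernoff bounds for a binomial variable $X$ with mean $\mu$ and $0<a<1$:
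$$\Pr[X\ge(1+a)\mu]\le e^{-a^2\mu/3},\qquad \Pr[X\le(1-a)\mu]\le e^{-a^2\mu/2}.$$
The first, with $a=1/4$, gives $\Pr[\mathcal F_1]\le e^{-\eta m/48}$.

For $\mathcal F_2$, fix $j$ and condition on $j\in I$, an event of probability $2^{-m}\le1/n$. The $T_\ell$ are now independent and uniform on $\Omega_j=\{S:j\in S\}$. The inequality $\theta_j>3/4$ says that $|\Omega_j\cap\mathcal U|>\frac32\eta|\Omega_j|$. This is impossible if $\frac32\eta\ge1$.

Otherwise, let $M'$ count the indices $\ell$ for which the rank of $T_\ell$ in $\Omega_j$ is among the last $\lceil\frac32\eta|\Omega_j|\rceil$. Then $\theta_j>3/4$ implies $M\ge M'$. By Lemma 4(ii), $M'$ is binomial with mean $\mu\ge\frac32\eta m$. Hence
$$\Pr\big[\theta_j>\tfrac34,\ M<\tfrac54\eta m\ \big|\ j\in I\big]\le\Pr\big[M'\le\tfrac56\mu\ \big|\ j\in I\big]\le e^{-\mu/72}\le e^{-\eta m/48}.$$
Multiplying by $\Pr[j\in I]$ and summing over $j$ gives $\Pr[\mathcal F_2]\le e^{-\eta m/48}$.

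For $\mathcal F_3$, condition on the transcript. It determines the output, $M$ and every $\theta_j$. By Lemma 2, the output is close to $\mathbf 1_j$ for at most $L$ players $j$. By Lemma 4(i), each of them lies in $I$ with conditional probability at most $\theta_j^M$. Therefore
$$\Pr[\mathcal F_3]\le L\,\mathbb E\big[(3/4)^M\big]=L(1-\eta/4)^m\le Le^{-\eta m/48}.$$

Combining these bounds with (2) and $m\ge\ln n$,
$$\Pr[\text{success}\mid\mathcal E]\le6(L+2)e^{-\eta m/48}\le18Ln^{-\eta/48}.$$
The bound survives averaging over the algorithm's random bits. It therefore holds for at least one game satisfying $\mathcal E$, and that game has a nonempty core by Lemma 1.

**(b)** Let $v_0$ equal $1$ on $N$ and $0$ elsewhere. For each $j$, draw $T\subseteq N\setminus\{j\}$ uniformly and raise the values of $T\cup\{j\}$ and $N\setminus T$ to $1$. By Lemma 1, the core is $\{\mathbf 1_j\}$. Each of the two coalitions is uniform over $2^{n-1}$ possibilities. Now apply Lemma 3 with $\pi=4/2^n$, $r=n$ and, by Lemma 2, $K=L$.

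**(c)** Query a uniformly random family of the stated size. Assign value $0$ to every unqueried coalition other than $N$, and return the nucleolus of the resulting game. Each member of the family $\mathcal B$ of Lemma 6 is missed with probability at most $\Delta/(2n)$. With probability at least $1-\Delta$ none is missed, and then the output is exact. □

## B Proof of Theorem 2

Both bounds come from coupon collecting. With $m$ samples, a given coalition is unseen with probability $p=(1-2^{-n})^m$.

For the upper bound, assign value $0$ to every unseen coalition other than $N$, and return the nucleolus of the resulting game. By Lemma 6, this fails with probability at most $2np\le2ne^{-m/2^n}$. For the stated number of samples, this is at most $\Delta$.

For the lower bound, we take linearly many candidates and hide, for each candidate but one, a single coalition that rules it out. Fix $A\subseteq N$ of size $k=\lfloor n/2\rfloor$. For $i\in A$, let
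$$\mathcal C_i=\{S:S\cap A=A\setminus\{i\}\},$$
and draw $T_i\in\mathcal C_i$ uniformly and independently. For $j\in A$, let $v_j$ equal $1$ on $N$, on $A$, and on each $T_i$ with $i\ne j$, and equal $0$ elsewhere. By Lemma 1, its nucleolus is $\mathbf 1_j$. Define $v_*$ in the same way, using all $k$ coalitions $T_i$.

Fix the sequence of sampled coalitions, and let $\rho_j$ be the unseen fraction of $\mathcal C_j$. Let $s_j$ be the probability that the algorithm succeeds on $v_j$. Let $a_j$ be the probability that its output on $v_*$ is close to $\mathbf 1_j$. Both probabilities are over the $T_i$ and the algorithm's random bits.

The coalition $T_j$ is independent of $v_j$. When it is unseen, $v_j$ and $v_*$ give the algorithm the same input. Thus $a_j\ge\rho_js_j$. Lemma 2 gives $\sum_ja_j\le L$, so
$$\sum_{j\in A}s_j\le\frac{2L}{p}+\big|\{j\in A:\rho_j<p/2\}\big|.\tag{3}$$

We now average over the samples. We have $\mathbb E\rho_j=p$. Two distinct coalitions are both unseen with probability $(1-2^{1-n})^m\le p^2$, so $\operatorname{Var}\rho_j\le p/2^{n-k}\le p/k$. By Chebyshev's inequality, $\Pr[\rho_j<p/2]\le4/(pk)$. Taking expectations in (3) gives
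$$k(1-\Delta)\le\frac{2L+4}{p}\le\frac{6L}{p}.$$
The lower bound follows because $k\ge n/3$ and $1/p\le e^{m/(2^n-1)}$. □

## C Proof of Theorem 3

We approximate any nonnegative allocation by a sparse one, and then encode the sparse one in a few well-hidden values.

Let $v_0$ equal $1$ on $N$ and $0$ elsewhere. The new algorithm simulates the given one on $v_0$, which requires no queries. Fix a game in $\mathcal G^+$. Its nucleolus $\nu$ is a probability distribution on $N$.

Draw $s$ players independently from $\nu$, and let $y$ be their empirical distribution. For each $S$, Hoeffding's inequality gives $\Pr[|y(S)-\nu(S)|>\gamma]\le2e^{-2s\gamma^2}\le\gamma$. We can therefore fix $y$, with support $R$ of size at most $s$, such that
$$\Pr_{S\sim\mathcal D}\big[|y(S)-\nu(S)|>\gamma\big]\le\gamma.\tag{4}$$

Draw $T\subseteq N$ uniformly. Let $\mathcal H$ consist of $T$, the symmetric differences $T\triangle\{i\}$ for $i\in R$, and the complements of all these coalitions. Put $w(S)=y(S)$ on $\mathcal H\cup\{N\}$, and $w(S)=0$ elsewhere.

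The core of $w$ contains $y$. Conversely, let $x$ be in the core. Since $\mathcal H$ is closed under complements, $x(S)=y(S)$ for all $S\in\mathcal H$. Comparing $T$ with $T\triangle\{i\}$ gives $x_i=y_i$ for $i\in R$. As $x\ge0$ and $y(R)=1$, we get $x=y$. So $w\in\mathcal G^+$, and its nucleolus is $y$.

Each of the at most $2s+2$ coalitions listed in $\mathcal H$ is uniformly distributed. Lemma 3, with $\pi=(2s+2)/2^n$, shows that the output on $v_0$ is close to $y$ with probability at least $1-\Delta-\gamma$. By (4) and the triangle inequality, any such output lies in the $(\epsilon+\gamma,\delta+\gamma)$-probably approximate nucleolus of the original game. □

## D Proof of Theorem 4

In each part, a small hidden change to a base game places the nucleolus at a prescribed point of a segment. We then apply Lemma 3 with $K=1$. To justify $K=1$, we use the fact that no allocation is close to both $y$ and $y'$ if
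$$\Pr_S\big[|y(S)-y'(S)|>2\epsilon\big]>2\delta.\tag{5}$$
Throughout, $n$ is sufficiently large. We use two published results.

**Lemma 7** (Alon and Vu 1997). *The largest absolute value of an entry in the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$.*

**Lemma 8** (Hansel 1966). *Every monotone Boolean function of $n$ variables can be identified with at most $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$ adaptive queries.*

### D.1 Monotone Games

*Proof of Theorem 4(a).* By Lemma 7, there is an invertible $\{0,1\}$-matrix of order $k=O(\log n/\log\log n)$ whose inverse has an entry of absolute value at least $n^2$. After permuting the rows of the matrix, this entry lies in the first column $(z_1,\dots,z_k)$ of the inverse. View the rows as coalitions $R_1,\dots,R_k\subseteq\{1,\dots,k\}$. Then $z(R_1)=1$, and $z(R_i)=0$ for $i\ge2$.

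Put $z_{k+1}=-\sum_{i\le k}z_i$ and $P=\{i\le k+1:z_i>0\}$, and let $h=z(P)$. The first $k+1$ coordinates sum to zero, so $h\ge n^2$. Put $z_{k+2}=-h$, $z_{k+3}=h$, and $z_i=0$ for $i>k+3$. Then $z(N)=0$ and $\|z\|_1=4h$.

For $t\in[-1,1]$, define
$$y^t_i=\frac1{n^2}+\Big(1-\frac1n\Big)\frac{|z_i|+tz_i}{4h},\qquad v_0(S)=\min\{y^{-1}(S),y^1(S)\}.$$
Each $y^t$ sums to $1$. Adding a player raises $v_0$ by at least $1/n^2$.

Draw $W\subseteq\{k+4,\dots,n\}$ uniformly and let $Q=R_1\cup W$. Obtain $w$ from $v_0$ by setting $w(S)=y^t(S)$ for $S\in\{Q,N\setminus Q\}$. On these two coalitions $|z(S)|=1$, so the value rises by an amount between $0$ and $1/(2h)<1/n^2$. Hence $w$ is monotone.

Since $y^t$ is a convex combination of $y^{-1}$ and $y^1$, it lies in the core of $w$. Let $x$ be any core allocation and put $u=x-y^t$. If $z(S)=0$ or $S=Q$, then $w$ agrees with $y^t$ on both $S$ and its complement, so $u(S)=0$.

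It follows that $u_i=0$ for $i>k+3$, and then that $u(R_i)=0$ for all $i\le k$. Invertibility gives $u_1=\dots=u_k=0$. The coalitions $\{1,\dots,k+1\}$, $P\cup\{k+2\}$ and $N$ then force the remaining three coordinates to vanish. So the nucleolus of $w$ is $y^t$.

Whatever the other members of $S$ are, at least one of the four choices for players $k+2$ and $k+3$ gives $|z(S)|\ge h$. Take $r$ values of $t$ spaced $2/(r-1)$ apart. For any two of them, with probability at least $1/4>2\delta$,
$$|y^t(S)-y^{t'}(S)|\ge\frac{1-1/n}{2(r-1)}>2\epsilon.$$
Thus (5) holds. Lemma 3 with $\pi=2^{k+4-n}$ gives $q\ge(1-\Delta-1/r)2^{n-k-4}$, and $2^k=n^{O(1/\log\log n)}$. □

### D.2 Submodular and Simple Games

Partition $N$ into a pair $A$, a set $B$ of size $2k$, and at most one further player. Let $x^t$ pay $t/2$ to each member of $A$, $(1-t)/(2k)$ to each member of $B$, and $0$ to the further player. Put $\sigma=x^1-x^0$, so that
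$$\sigma(S)=\frac{|S\cap A|}2-\frac{|S\cap B|}{2k}.$$
For uniform $S$, we have $|\sigma(S)|\ge1/2-o(1)$ with probability $1/2-o(1)$. So (5) holds for $x^t$ and $x^{t'}$ whenever $\delta<1/4$ and $|t-t'|$ exceeds $4\epsilon$ by a positive constant.

Call $S$ a *half* if $|S\cap A|=1$ and $|S\cap B|=k$. The direction $\sigma$ moves no half.

**Lemma 9.** *Let $v(N)=1$. Suppose that under $x^t$ every half has the largest deficit of any coalition. Suppose also that, among coalitions moved by $\sigma$, the largest deficit is attained with both signs of $\sigma(S)$. Then $x^t$ is the nucleolus.*

*Proof.* We check the condition of Lemma 5 for a direction $u$. It holds if $u$ is negative on some half. Otherwise $u$ vanishes on all halves, because the complement of a half is a half. Comparing halves shows that $u$ is constant on $A$, constant on $B$, and zero on the further player. So $u$ is a nonzero multiple of $\sigma$, and the second hypothesis applies. □

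*Proof of Theorem 4(b).* Let $g(0)=0$, and let the successive increments of $g$ be
$$\underbrace{3,\dots,3}_{k-2},\ 2,\ 2,\ 1,\ 1,\ \underbrace{0,\dots,0}_{k-2}.$$
Then $g$ is concave and $g(2k)=3k$. Define
$$v_0(S)=\frac{\min\{|S\cap A|,1\}}4+\frac{g(|S\cap B|)}{4k}.$$
Given $t\in[0,1/2]$, draw $T\subseteq B$ uniformly, of size $k+1$ if $t\le1/4$ and of size $k-1$ otherwise. Obtain $w$ by adding $|1-4t|/(4k)$ to the value of each $S$ with $S\cap B=T$. Both games give $N$ value $1$.

To see that $w$ is monotone and submodular, it suffices to check the function $f$ on $2^B$ that equals $g(|W|)$ at each $W$, except for an addition of $|1-4t|\le1$ at $T$. It is monotone because $g(|T|+1)-g(|T|)\ge1$. Submodularity is equivalent to the inequalities
$$f(W\cup\{i\})+f(W\cup\{j\})\ge f(W)+f(W\cup\{i,j\})$$
for distinct $i,j\notin W$. The addition affects the right side only if $|W|\in\{k-3,k-1,k+1\}$. In each of these cases, $g$ satisfies the inequality with slack $1$.

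Next we find the nucleolus. Under $x^t$ in the game $v_0$, the deficit of $S$ is smaller than that of a half by $\alpha(|S\cap A|)+\beta(|S\cap B|)$, where
$$\alpha(0)=\frac{1-2t}4,\quad\alpha(1)=0,\quad\alpha(2)=\frac{2t}4,$$
$$\beta(k-1)=\frac{2t}{4k},\quad\beta(k)=0,\quad\beta(k+1)=\frac{1-2t}{4k},$$
and $\beta$ is convex. Let $\mu=\min\{2t,1-2t\}/(4k)\ge0$.

The size of $T$ corresponds to the larger of $\beta(k-1)$ and $\beta(k+1)$. When $S\cap B=T$, passing to $w$ reduces that term to exactly $\mu$. So in $w$, every coalition that is not a half falls short by at least $\mu$. Among coalitions with one member of $A$, shortfall exactly $\mu$ occurs both with $k-1$ and with $k+1$ members of $B$. These give opposite signs of $\sigma$. By Lemma 9, the nucleolus of $w$ is $x^t$.

Take $r$ values of $t$ spaced $1/(2(r-1))>4\epsilon$ apart. Lemma 3 with $\pi=1/\binom{2k}{k-1}$ gives
$$q\ge\Big(1-\Delta-\frac1r\Big)\binom{2k}{k-1}=\Omega(2^n/\sqrt n).\qquad\square$$

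*Proof of Theorem 4(c).* The upper bound follows from Lemma 8, since the algorithm can identify the whole game.

For the lower bound, let $v_0$ be the simple game in which $S$ has value $1$ exactly when $S\cap A\ne\emptyset$ and $|S\cap B|\ge k$. The allocation $x^{1/(k+1)}$ pays $1/(2k+2)$ to each member of $A\cup B$. The halves have the largest deficit, $1/2$. The next largest is obtained by adding to a half one member of $A$ or one member of $B$, and these choices give opposite signs of $\sigma$. By Lemma 9, the nucleolus of $v_0$ is $x^{1/(k+1)}$.

Now draw $T\subseteq B$ uniformly of size $k-1$. Obtain $w$ by also giving value $1$ to every $S$ with $S\cap A\ne\emptyset$ and $S\cap B=T$. This game is simple. Under $x^1$, every deficit is at most $1/2$. Equality holds for the halves, and for $T\cup\{a\}$ and $B\cup\{a\}$ with $a\in A$. The last two have opposite signs of $\sigma$, so the nucleolus of $w$ is $x^1$.

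The two values of $t$ differ by $1-o(1)$, and $4\epsilon<1$, so (5) holds. Apply Lemma 3 to the two targets, using $v_0$ itself as the random game for the first. This gives $q\ge(\frac12-\Delta)\binom{2k}{k-1}=\Omega(2^n/\sqrt n)$. □
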